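# Feedback in Robust Hypothesis Testing with α-Divergence: An Infinite Hierarchy of Error Exponents for Threshold Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract—** A network of one-bit sensors is considered, whose independent observations have a common unknown distribution in one of two disjoint α-divergence balls of positive radius. The order α is any real number. The nominal log-likelihood ratio is assumed to have finite second moments and a density that is locally bounded away from zero on an interval. For sensors that threshold the nominal likelihood ratio, the minimax error exponent is characterized for every number of feedback rounds and for unlimited feedback. Each additional round is proved to increase this exponent strictly, although feedback does not change the exponent when the two distributions are known. For arbitrary one-bit quantizers, a single bit of feedback is shown to beat every network without feedback, whereas no amount of feedback attains the exponent of the hardest pair of distributions.

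## I. Introduction

In many detection systems the decision maker receives only one bit from each sensor, and the distribution of the observations is known only approximately. Two questions arise in the design of such a system. Can the uncertainty be removed by designing for a least favorable pair of distributions? Is it worth querying the sensors in several rounds, so that later sensors can be adjusted to earlier answers?

For unquantized data, the first question goes back to Huber [1] and to Huber and Strassen [2], who obtained least favorable distributions (LFDs) for contamination classes and 2-alternating capacities. Levy [3] described modeling errors by relative entropy balls and solved the single-observation problem under a symmetry condition. Gül and Zoubir [4] solved it for α-divergence balls and found that, for every α, the LFDs flatten the likelihood ratio around the decision threshold. With many unquantized observations, the minimax error exponent between convex classes is that of the hardest pair; see [5] for finite alphabets and [6] for divergence balls.

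For quantized data and known distributions, Tsitsiklis [7] proved that identical likelihood ratio quantizers attain the best exponent. Tay [8] proved that feedback does not improve it when the fusion center remembers all messages, and Hayashi [9] obtained the corresponding result for two classical channels. Veeravalli, Başar and Poor [10] reduced robust decentralized detection to a pair of LFDs under a stochastic ordering condition. Divergence balls need not satisfy that condition. Parallel networks without it were studied by Gül [11].

Adaptation is known to help with three or more hypotheses [12]. The closest result for two composite hypotheses is due to Bergh, Datta and Salzmann [13]. They showed that adaptation can improve the Stein exponent between non-convex sets of classical channels, but never between convex sets.

These results suggest that feedback should also be useless between two divergence balls, which are convex. In this paper the opposite is proved for the Bayesian error exponent. The results hold for every α, all positive radii for which the balls are disjoint, and all nominal pairs satisfying the regularity conditions of Assumption II.1. For threshold sensors, every additional round strictly increases the exponent, so no finite number of rounds is optimal. For arbitrary one-bit quantizers, feedback strictly helps, and the exponent of the hardest pair is out of reach even with unlimited feedback.

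The cause is the flattening found in [4]. A threshold shared by many sensors is easy to attack, so thresholds must be spread out. Different thresholds trade the two kinds of error differently, and the fusion center gains by choosing among them once it sees which way the evidence leans. The sensors reserved for that choice then face the same attack again.

Section II formulates the problem and an associated game. Section III states and proves the main theorem. Section IV gives an explicit design with one bit of feedback, and Section V concludes the paper.

## II. Problem Formulation

### A. Background

Let $F_0,F_1$ have positive densities $f_0,f_1$ with respect to a measure $\mu$ on $\Omega$, and let $l=f_1/f_0$. For $\alpha\in\mathbb R$ define $\phi$ by $\phi(1)=\phi'(1)=0$ and $\phi''(r)=r^{\alpha-2}$. The uncertainty classes are

$$\mathcal G_i=\Big\{G\ll\mu:\ \int\phi(g/f_i)f_i\,d\mu\le\epsilon_i\Big\},\qquad i\in\{0,1\}.\tag{1}$$

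These are the balls of [4], with the two relative entropies included as $\alpha=0,1$.

**Assumption II.1.**

1. The radii are positive and $\mathcal G_0\cap\mathcal G_1=\emptyset$.
2. Under $F_0$, $\log l(Y)$ lies in an open interval, on which it has a Lebesgue density that is bounded away from zero on compact subsets.
3. $\int(f_0+f_1)\log^2 l\,d\mu<\infty$.

The Gaussian and Gaussian mixture examples of [4] satisfy conditions 2 and 3.

Under $\mathcal H_i$, $N$ sensors observe independent samples from the same unknown $G\in\mathcal G_i$. A sensor with quantizer $q:\Omega\to[0,1]$ sends the bit 1 with probability $q(Y)$. We write $qG=\int q\,dG$. A *threshold sensor* reports whether $l(Y)$ exceeds a given value.

In each *round*, the fusion center selects a group of unused sensors and their quantizers, and then receives their bits. The selection may be randomized and may depend on all earlier bits. One round is the parallel network, and $N$ rounds is unlimited feedback.

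Let $X\in(0,1)$ be $l(Y)$ transformed by its distribution function under $(F_0+F_1)/2$. The nominal densities of $X$, again denoted by $f_0,f_1$, are positive and locally Lipschitz, and their ratio is strictly increasing. By data processing, the law of $X$ lies in the ball of radius $\epsilon_i$ around $f_i$. Conversely, every density $g$ in that ball arises from $dG=(g/f_i)(X)\,dF_i$. For such $G$, a quantizer can be replaced by $\mathbb E_{F_0}[q\mid X]$. We may therefore take $\Omega=(0,1)$, with threshold rules $1\{X>t\}$, $t\in[0,1]$.

Let $\mathrm{kl}(x,y)$ be the relative entropy between Bernoulli laws with means $x$ and $y$. For $s\in[0,1]$ put

$$\Lambda_s(x,y)=\min_\nu\{(1-s)\mathrm{kl}(\nu,x)+s\,\mathrm{kl}(\nu,y)\}=-\log\big[x^{1-s}y^s+(1-x)^{1-s}(1-y)^s\big].\tag{2}$$

The unique minimizer $\nu_s(x,y)$ lies between $x$ and $y$, and $\partial_s\Lambda_s=\mathrm{kl}(\nu_s,y)-\mathrm{kl}(\nu_s,x)$. The Chernoff information is $C=\max_s\Lambda_s$. Let $\mathcal R$ be the compact convex set of all points $(qF_0,qF_1)$. The following facts are proved in Appendix A.

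**Lemma II.2.**

(a) On $\mathcal R$, both $\mathrm{kl}(x,y)$ and $\mathrm{kl}(y,x)$ are continuous, hence bounded by some $L$. The corresponding log-likelihood ratios have uniformly bounded second moments.

(b) The functions $\Lambda_s$, $0<s<1$, and $C$ are convex. In the open unit square they are strictly convex on every segment not contained in the diagonal, and they increase strictly as $x$ and $y$ move apart.

(c) For $0<s<1$, $\kappa>0$ and $\kappa'\in\mathbb R$, the equations $\Lambda_s=\kappa$, $\partial_s\Lambda_s=\kappa'$ have at most countably many solutions in $(0,1)^2$.

### B. Saddle value specification

A *tail* is a nonincreasing function $a$ on $[0,1]$ with $a(0)=1$ and $a(1)=0$. With $g=-a'$ and $\infty\cdot0=0$, set

$$D_i(a)=\int\phi(g/f_i)f_i\,dx+\phi'(\infty)\Big(1-\int g\,dx\Big).$$

Let $T_i(t)=F_i(X>t)$ and $B(t)=[T_0(t),T_1(t)]$, and let $\Pi$ denote clipping to $B(t)$. Any two points of $B(t)$, taken in increasing order, form a point of $\mathcal R$.

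Let $\mathcal A_i$ be the set of tails with $a(t)\in B(t)$ for all $t$ and $D_i(a)\le\epsilon_i$. Its absolutely continuous members are tails of distributions in $\mathcal G_i$. For $\alpha\ge1$ it has no other members.

A *design* is a tuple $z=(m_1,\dots,m_R)$ of nonnegative measures on $[0,1]$ with total mass at most one. The measure $Nm_r$ counts the thresholds of round $r$. Designs form a compact space under weak convergence.

A *response* $\nu$ is a tuple of Borel functions $\nu_r(t;m_1,\dots,m_r)\in B(t)$. It prescribes the frequency of ones at each threshold without knowledge of later rounds. Define

$$c(a)=\sum_{r}\int\mathrm{kl}(\nu_r,a)\,dm_r,\qquad J_i(z,\nu)=\min_{a\in\mathcal A_i}c(a),\tag{3}$$

$$V_R=\inf_\nu\ \sup_z\ \max\{J_0(z,\nu),J_1(z,\nu)\}.\tag{4}$$

We call $c(a)$ the *cost* of $a$, and the supremum in (4) the *value* of $\nu$. Joint convexity of $\mathrm{kl}$ makes $J_i$ convex in $\nu$.

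An interpolation operator is also needed. Fix $\delta>0$. The *cells* are those intervals of the grid $\eta\mathbb Z$, or of the grid $\eta(\mathbb Z+\frac12)$, that lie in $[\delta,1-\delta]$. The operator $K$ interpolates a function linearly on each cell and leaves it unchanged elsewhere. Its adjoint $K^*$ splits each threshold between the ends of its cell.

Finally, let $\psi$ be the inverse of $\phi'$, extended by zero below $\phi'(0)$. The next lemma is proved in Appendix B. Part (c) is the Lagrangian calculation of [4], applied to (3).

**Lemma II.3.**

(a) $\mathrm{kl}(\Pi x,\Pi y)\le\mathrm{kl}(x,y)$ and $D_i(\Pi a)\le D_i(a)$.

(b) $\mathcal A_i$ is convex and sequentially compact under pointwise convergence. Each member is a pointwise limit of absolutely continuous members. No member of $\mathcal A_0$ agrees almost everywhere with a member of $\mathcal A_1$.

(c) Let $a$ attain $J_i$. Suppose that the constraint is *active*, meaning that some tail has smaller cost. Then such a tail can be chosen with density between two positive multiples of $f_i$. Moreover $D_i(a)=\epsilon_i$, and for some $\lambda>0$ and $\zeta\in\mathbb R$,

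$$-a'=f_i\,\psi\Big(\frac{h-\zeta}{\lambda}\Big)\ \text{a.e.},\qquad dh=\sum_r\frac{\nu_r-a}{a(1-a)}\,dm_r\ \text{ on }(0,1).\tag{5}$$

For $\alpha\le1$, $-a'>0$ a.e. For $\alpha>1$, the minimizer is unique.

(d) If $a\in\mathcal A_i$, then $D_i(Ka)\le\epsilon_i+O(\eta^2)$. For every tail $b$ with $D_i(b)\le\epsilon_i+O(\eta^2)$ there is $b^\circ\in\mathcal A_i$, absolutely continuous if $b$ is, such that

$$\mathrm{kl}(\Pi x,b^\circ(t))\le\mathrm{kl}(x,b(t))+O(\eta^2)\quad\text{for all }x,t.\tag{6}$$

For fixed $\delta$, the constants are uniform.

The game has the dual form

$$V_R=\max_P\ \inf_\nu\ \mathbb E_P\big[(1-s)J_0(z,\nu)+sJ_1(z,\nu)\big],\tag{7}$$

where $P$ ranges over the laws of $(z,s)$ with $s\in[0,1]$.

To see this, first allow only continuous responses. By Lemma II.3(b), $J_i$ is then an infimum of continuous functions of $z$. The expectation is therefore affine and upper semicontinuous on the compact set of laws $P$. It is also convex and continuous in $\nu$. Sion's theorem [14] equates (4) and (7) for continuous responses.

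For fixed $P$, a Borel response can be approximated by continuous ones in $L^1(m_r(dt)P(dz))$. By uniform continuity of $\mathrm{kl}$, the infimum in (7) is thus the same for both classes. Since (7) never exceeds (4), the identity follows. It also follows that continuous responses suffice in (4).

### C. Problem definition

Fix positive prior probabilities. Let $P_{N,R}$ be the infimum, over $R$-round networks of threshold sensors, of

$$\sup_{(G_0,G_1)\in\mathcal G_0\times\mathcal G_1}\big[P(\mathcal H_0)P_F+P(\mathcal H_1)P_M\big],$$

where $P_F$ and $P_M$ are the false alarm and miss probabilities. Put

$$E_R=\lim_{N\to\infty}-\frac1N\log P_{N,R},\qquad E_\infty=\lim_{N\to\infty}-\frac1N\log P_{N,N}.$$

Let $\bar E_R$ and $\bar E_\infty$ be the corresponding upper limits when arbitrary one-bit quantizers are allowed. These are to be compared with

$$E^*=\inf_{(G_0,G_1)\in\mathcal G_0\times\mathcal G_1}\ \sup_q\ C(qG_0,qG_1),$$

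the exponent of the hardest pair when that pair is disclosed to the designer [7], [8].

## III. Robust Detection with Feedback

**Theorem III.1.** Let $\alpha\in\mathbb R$ and let Assumption II.1 hold.

(a) For threshold sensors the limits above exist, $E_R=V_R$, and $E_\infty=\lim_R V_R$.

(b) For threshold sensors, $0<E_R<E_{R+1}$ for every $R\ge1$.

(c) For arbitrary one-bit quantizers, $\bar E_1=E_1$ and $\bar E_\infty<E^*\le2E_1$.

Consequently,

$$\bar E_1=E_1<E_2<E_3<\cdots<E_\infty\le\bar E_\infty<E^*.\tag{8}$$

When both radii are zero, all terms of (8) coincide [7], [8]. The three parts are proved in the following subsections.

### A. Derivation of the exponents

A game between allocations and empirical frequencies was used for fixed-budget bandit problems in [15], together with a passage to many batches by storing samples. Both ideas are used here. All converses rest on the following standard change of measure.

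**Lemma III.2.** Feed a network with fictitious bits, the $k$th of which equals one with a probability $\nu_k$ determined by the past and the network's random seed. Suppose there are lists of at most $M$ members of $\mathcal G_0$ and of $\mathcal G_1$ such that:

- on every transcript, each list contains a $G$ with $\sum_k\mathrm{kl}(\nu_k,q_kG)\le Nv$;
- for every listed $G$, the one-step log-likelihood ratios have conditional second moments at most $M$.

Then the worst-case error is at least $\exp(-Nv-O(\sqrt N))$, with a constant depending only on $M$ and the priors.

*Proof.* Let $\mathbb Q$ be the fictitious law of the transcript and the seed. For each listed $G$, the difference $\log(d\mathbb Q/d\mathbb P_G)-\sum_k\mathrm{kl}(\nu_k,q_kG)$ is a martingale with variance at most $MN$. With probability at least $3/4$, all these differences are $O(\sqrt N)$.

Some hypothesis is rejected with $\mathbb Q$-probability at least $1/2$. Hence, for some $G$ in its list, rejection occurs together with $\log(d\mathbb Q/d\mathbb P_G)\le Nv+O(\sqrt N)$ with $\mathbb Q$-probability at least $1/(4M)$. Changing measure on this event proves the claim. ∎

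*1) Converse step.* Fix $\gamma>0$ and a continuous response of value below $V_R+\gamma$. For an absolutely continuous $a\in\mathcal A_i$, the set of designs with $c(a)<V_R+\gamma$ is open. For each $i$ these sets cover the space of designs, so finitely many suffice. Draw the bits of round $r$ with probabilities $\nu_r$. Lemmas II.2(a) and III.2 bound the exponent by $V_R+\gamma$.

*2) Achievability step.* Choose $\delta$, and then $\eta$, so small that $\mathrm{kl}<\gamma$ on $B(t)^2$ outside the cells and the error term in (6) is below $\gamma$. Let $k$ be the number of cell ends. If designs are restricted to these points, the game is finite dimensional with a continuous payoff. Backward induction gives a value $v$ and Borel optimal strategies for both players.

The optimal response extends to all designs. Discard the mass outside the cells, apply $K^*$, and then interpolate and clip the answer. Outside the cells, answer $T_0$. By joint convexity and (6), the tail $(Ka)^\circ$ costs at most $\gamma$ more than $a$ does in the restricted game. Thus $v\ge V_R-\gamma$.

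Let the network play the optimal design strategy, with $\lceil(N-Rk)m_r\{t\}\rceil$ sensors at threshold $t$ in round $r$. It takes the clipped empirical frequencies as the response. At the end $\max_iJ_i\ge v$, and it rejects a hypothesis with $J_i\ge v$.

By the binomial bound and Lemma II.3(a), each array of counts has probability at most $e^{-(N-Rk)J_i}$ under every $G\in\mathcal G_i$. There are at most $(N+1)^{Rk}$ arrays. Hence $E_R=V_R$.

*3) Unlimited feedback.* Take $R>k$, and take the response and lists from step 1. Against a fully adaptive network, keep a stock at each cell end $u$. Whenever more is needed from an empty stock, play a new round $m_r$ of mass $1/R$ at $u$. Then refill the stock with $N/(R-k)$ units labeled $\nu_r(u)$.

A sensor with threshold $pu+(1-p)u'$ in a cell $[u,u']$ consumes $p$ units at $u$ and $1-p$ units at $u'$. Its bit is drawn with the clipped average of the consumed labels. Outside the cells, $T_0$ is used.

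At most $R$ rounds are played. By convexity and (6), the tails $(Ka)^\circ$ of the listed members satisfy Lemma III.2 with

$$v=\frac{R}{R-k}(V_R+\gamma)+\gamma.$$

Letting $R\to\infty$ and then $\gamma\to0$ bounds the exponent by $\lim_RV_R$. The reverse inequality is immediate. This proves (a).

### B. Strict gain from every round

Put $V_0=0$. Taking $m_1$ uniform and $s=1/2$ in (7) gives $V_1>0$ by Lemma II.3(b). Also $V_R\le V_{R+1}$, since a round may be empty. By induction, it suffices to derive a contradiction from

$$V_{R-1}<V_R=V_{R+1}=:V.$$

There are four steps. The first selects a design whose last round matters. The second shows that its least favorable densities have no jumps. The third shows that, if one more round is useless, the last round uses only countably many operating points. The fourth shows that these conclusions are incompatible.

*1) Selection step.* Let $P$ attain (7) for $R$ rounds. Replacing $s$ by $\mathbb E_P[s\mid z]$, we may assume that $s$ is a function of $z$.

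Take $(R+1)$-round responses whose values tend to $V$. This property is preserved under convex combinations of later terms. By Mazur's lemma, we may thus assume that their first $R$ components converge $m_r(dt)P(dz)$-almost everywhere to a response $\hat\nu$. By uniform continuity of $\mathrm{kl}$, almost every $z$ has two properties.

- **(A)** $J_i(z,\hat\nu)\le V$ for $i=0,1$.
- **(B)** Keep $\hat\nu$ in the first $R-1$ rounds, and replace $m_R$ by two rounds $m',m''$ of no larger total mass. For any positive tolerance, there are answers to $m'$ and $m''$ that keep both $J_i$ below $V$ plus that tolerance. The answer to $m'$ does not depend on $m''$.

For a response $\nu$, let $c_<$ be the cost of the first $R-1$ rounds, and define

$$\mathcal W(b_0,b_1)=(1-s)c_<(b_0)+s\,c_<(b_1)+\int\Lambda_s(b_0,b_1)\,dm_R,\qquad W(z,\nu)=\min_{\mathcal A_0\times\mathcal A_1}\mathcal W.$$

A near-minimizer can be selected measurably from a countable dense family of continuous pairs. Answering the last round by $\nu_s(b_0,b_1)$ and using (7) gives

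$$\mathbb E_PW(z,\nu)\ge V\quad\text{for every }\nu.\tag{9}$$

Let $a_i$ attain $J_i(z,\hat\nu)$. By (2) and (A),

$$W(z,\hat\nu)\le\mathcal W(a_0,a_1)\le(1-s)J_0+sJ_1\le V.$$

By (9), equality holds almost surely. In particular, $(a_0,a_1)$ minimizes $\mathcal W$, and $\hat\nu_R=\nu_s(a_0,a_1)$ $m_R$-almost everywhere.

Call $z$ *useful* if $\int\Lambda_s(a_0,a_1)\,dm_R>0$. Suppose that the useful designs form a null set. Take an $(R-1)$-round response $\nu'$ of value $V'<V$, with minimizers $b_i$. Put $\nu^\theta=(1-\theta)\hat\nu+\theta\nu'$ in the first $R-1$ rounds, and $a_i^\theta=(1-\theta)a_i+\theta b_i$. Then

$$W(z,\nu^\theta)\le(1-\theta)V+\theta V'+\int\Lambda_s(a_0^\theta,a_1^\theta)\,dm_R.$$

The last integrand is at most $\theta L$ by convexity. It is also $o(\theta)$, because the smooth nonnegative function $\Lambda_s$ vanishes at $(a_0,a_1)$. Fatou's lemma gives $\mathbb E_PW(z,\nu^\theta)<V$ for small $\theta$, contrary to (9). So the useful designs do not form a null set.

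For almost every useful $z$, we have $0<s<1$ and hence $J_0=J_1=V$. Both constraints are active. Otherwise $a_0$ and $a_1$ would both minimize $c$ over all tails, and strict convexity would give $a_0=a_1$ $m_R$-almost everywhere. Therefore (5) holds:

$$g_i=f_i\,\psi\big((h_i-\zeta_i)/\lambda_i\big).\tag{10}$$

Since $h_i$ has locally bounded variation, $g_i$ has one-sided limits in $[0,\infty]$ at every interior point.

*2) Smoothing step.* We show that, for almost every useful $z$, neither $g_0$ nor $g_1$ has a jump.

Fix rational $\delta,\theta\in(0,1/2)$. Let $\eta=2^{-n}$ and use either of the two grids. Take an $R$-round response $\nu^*$ of value at most $V+\eta^2$, and put

$$\nu^\eta=(1-\theta)\hat\nu+\theta K\nu^*(\,\cdot\,;K^*z).$$

Then $\Pi\nu^\eta$ is a response. Let $a_i^*$ attain $J_i(K^*z,\nu^*)$, and put $b_i=(1-\theta)a_i+\theta Ka_i^*$. By convexity, the cost of $b_i$ against $\nu^\eta$ is at most $V+\eta^2$, and $D_i(b_i)\le\epsilon_i+O(\eta^2)$. By (6), there is a constant $M$ independent of $z$ such that

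$$Z_i:=V+M\eta^2-J_i(z,\Pi\nu^\eta)\ge0.$$

On the other hand, (7) gives $\mathbb E_P[(1-s)Z_0+sZ_1]\le M\eta^2$. Divide by $\eta$ and sum over $n$. The sum is almost surely finite. Hence, for almost every useful $z$,

$$J_i(z,\Pi\nu^\eta)\ge V-o(\eta)\tag{11}$$

for both $i$, both grids and all rational $\delta,\theta$.

Fix such a $z$ and suppose that $g_i$ jumps at $t_0\in(\delta,1-\delta)$. For each small $\eta$, one of the grids has a cell that contains $t_0$ at distance at least $\eta/4$ from both ends. On this cell, $Ka_i^*$ has a constant density $\rho$.

Choose $0<\rho_1<\rho_2<\rho_3<\infty$ strictly between the two limits of $g_i$. On one side of $t_0$ we have either $g_i\le\rho_1<\rho_2\le\rho$ or $\rho\le\rho_2<\rho_3\le g_i$. The gap in Jensen's inequality for the strictly convex $\phi$ grows as its two arguments move apart. It is therefore bounded below on that side, uniformly in $\eta$. Thus

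$$D_i(b_i)\le\epsilon_i-\gamma_1\eta$$

for some $\gamma_1>0$ and all small $\eta$.

Lemma II.3(c) provides a tail $\tilde a$, with density comparable to $f_i$, whose cost against $\hat\nu$ is below $V$. Its cost against $K\nu^*$ is bounded uniformly in $\eta$. Choose $\theta$ so small that its cost against $\nu^\eta$ is at most $V-\gamma_2$, with $\gamma_2>0$.

Since $D_i(\tilde a)<\infty$, we can mix $\tilde a$ into $b_i$ with weight $\gamma_3\eta$, for some $\gamma_3>0$, and keep the divergence at most $\epsilon_i$. After clipping,

$$J_i(z,\Pi\nu^\eta)\le V+\eta^2-\gamma_2\gamma_3\eta.$$

This contradicts (11).

*3) Splitting step.* Fix a useful $z$ with all the properties obtained so far. Write $m=m_R$, let $\tau$ be its mass, and put

$$\kappa=\frac1\tau\int\Lambda_s(a_0,a_1)\,dm>0.$$

By Lemma II.2(b), any minimizer of $\mathcal W$ has the following property at $m$-almost every point: either it equals $(a_0,a_1)$, or both pairs lie on the diagonal.

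Let $\pi^+,\pi^-$ be probability measures on $[0,1]$, and let $s_\pm=s\pm\beta\in(0,1)$. Apply (B) with $m'=(1-\xi)m$, with $m''=\xi\tau\pi^\pm$, and with tolerance $\xi^2$. This gives four tails $a_i^\pm\in\mathcal A_i$ of cost at most $V+\xi^2$. The answer to $m'$ is the same for both signs. Define

$$\bar a_0=\frac{(1-s_+)a_0^++(1-s_-)a_0^-}{2(1-s)},\qquad\bar a_1=\frac{s_+a_1^++s_-a_1^-}{2s}.$$

Add the four cost inequalities with weights $(1-s_\pm)/2$ and $s_\pm/2$. Using (2) and $\partial_y^2\mathrm{kl}(x,y)\ge1$, we obtain, for some $\gamma>0$ and all $\xi\le1/2$,

$$\begin{aligned}&\big[\mathcal W(\bar a_0,\bar a_1)-V\big]+\gamma\sum_i\int(a_i^+-a_i^-)^2dm+\frac{\xi\tau}2\sum_\pm\int\Lambda_{s_\pm}(a_0^\pm,a_1^\pm)\,d\pi^\pm\\&\qquad\le\xi\int\Lambda_s(\bar a_0,\bar a_1)\,dm+\xi^2.\end{aligned}$$

All three terms on the left are nonnegative. Let $\xi\to0$ along a sequence for which the four tails converge pointwise. In the limit, $(\bar a_0,\bar a_1)$ minimizes $\mathcal W$, and $a_i^+=a_i^-$ $m$-almost everywhere. Dividing by $\xi\tau$ therefore yields

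$$\frac12\sum_\pm\int\Lambda_{s\pm\beta}(a_0,a_1)\,d\pi^\pm\le\kappa\qquad\text{whenever }\pi^\pm\ll m.\tag{12}$$

For $\beta=0$, this shows that $\Lambda_s(a_0,a_1)=\kappa$ $m$-almost everywhere. Differentiating (12) at $\beta=0$ then shows that $\partial_s\Lambda_s(a_0,a_1)$ is constant $m$-almost everywhere. By Lemma II.2(c), there is a point $(x_0,x_1)\in(0,1)^2$ with $\Lambda_s(x_0,x_1)=\kappa$ such that

$$I=\{t:\ a_0(t)=x_0,\ a_1(t)=x_1\}\quad\text{satisfies}\quad m(I)>0.$$

For $\alpha>1$ one more fact is needed. We now know that every minimizer of $\mathcal W$ equals $(a_0,a_1)$ $m$-almost everywhere. Its components therefore attain $J_0(z,\hat\nu)$ and $J_1(z,\hat\nu)$, so it equals $(a_0,a_1)$ everywhere by Lemma II.3(c). Repeat the argument with $\beta=0$, with $\pi^+=\pi^-$ a point mass, and with $a_i^+=a_i^-$. This gives

$$\Lambda_s(a_0(t),a_1(t))\le\kappa\quad\text{for all }t\qquad(\alpha>1).\tag{13}$$

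*4) Contradiction step.* The set $I$ is an interval with ends $0<u\le v<1$. Let $m_I>0$ be its mass over all rounds, and let $\bar\nu$ be the corresponding average of $\hat\nu$. By (5), the increment of $h_i$ across $I$ is

$$m_I\,\frac{\bar\nu-x_i}{x_i(1-x_i)}.\tag{14}$$

If $\alpha\le1$, the tails are strictly decreasing, so $I$ is a point. Since $x_0\ne x_1$, one of the increments (14) is nonzero. As $\psi$ is strictly increasing, the corresponding $g_i$ jumps. This contradicts step 2.

If $\alpha>1$, the tails are continuous and $I=[u,v]$. By step 2, each $g_i/f_i$ has the same limit at $u-$ as at $v+$; both limits are zero if $u<v$. Choose the indices $i,j$ so that $x_i<x_j$.

If $a_j(t)=x_j$ for some $t>v$, then $a_i(t)<x_i$, which violates (13). Hence $g_j$ is positive at points arbitrarily close to the right of $v$. It follows that $(h_j(v+)-\zeta_j)/\lambda_j$ lies in $[\phi'(0),\infty)$, where $\psi$ is strictly increasing. Equality of the two limits in (10) then forces $h_j(u-)\le h_j(v+)$.

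In the same way, (13) gives $a_i(t)>x_i$ for all $t<u$, which forces $h_i(v+)\le h_i(u-)$. By (14), $x_j\le\bar\nu\le x_i$, which is impossible. This proves (b).

### C. Arbitrary quantizers and the hardest pair

The two ends of (8) are governed by a static game.

**Lemma III.3.** Let $\Lambda$ be either $\Lambda_s$, with $0<s<1$, or $C$. There are $\hat G_i\in\mathcal G_i$ with tails $a_i\in\mathcal A_i$, a number $e>0$, and an atomless probability measure $w$ with compact support in $(0,1)$, with the following properties.

(i) The ratios $\hat g_i/f_i$ are bounded away from $0$ and $\infty$, and $\hat l=\hat g_1/\hat g_0$ is strictly increasing.

(ii) For every $q$, $(q\hat G_0,q\hat G_1)\in\mathcal R$ and $\Lambda(q\hat G_0,q\hat G_1)\le e$. Equality holds on the support of $w$. It can hold only for threshold rules and their complements.

(iii) $\int\Lambda(b_0,b_1)\,dw\ge e$ for all tails with $D_i(b_i)\le\epsilon_i$.

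(iv) Let $\sigma_1=1-\sigma_0$ be $s$ if $\Lambda=\Lambda_s$, and the maximizing parameter at $(a_0(t),a_1(t))$ if $\Lambda=C$. With $\nu=\nu_{\sigma_1}(a_0,a_1)$ and some $\lambda_i>0$,

$$\lambda_i\,d\phi'(\hat g_i/f_i)=\sigma_i\frac{\nu-a_i}{a_i(1-a_i)}\,dw,\qquad D_i(a_i)=\epsilon_i.\tag{15}$$

*Proof.* Use the convex payoff $\Lambda^+(x,y)=\min_{y'\ge y}\Lambda(x,y')$, which equals $\Lambda$ for $x<y$ and zero otherwise. Restrict $a_0\in\mathcal A_0$ to be concave as a function of $T_0$, and $a_1\in\mathcal A_1$ to be convex as a function of $T_1$. These sets consist of absolutely continuous tails and are compact in the uniform norm. Hence $\int\Lambda^+(a_0,a_1)\,dw$ has a saddle point, with some value $e$.

The comparison principle of Appendix B is used twice. First, passing from $b_0$ to its least concave majorant, and from $b_1$ to its greatest convex minorant, increases neither the divergences nor $\Lambda^+$. Together with Lemma II.3(a),(b), this gives (iii).

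Second, suppose $e=0$, so that $a_1\le a_0$. The least concave majorant $b$ of $a_1$, as a function of $T_0$, then satisfies $D_1(b)\le D_1(a_1)$ and $D_0(b)\le D_0(a_0)$. This contradicts disjointness. Thus $e>0$, and $w$ is carried by the compact set $\{t:\Lambda^+=e\}\subset(0,1)$.

On this set $a_0<\nu<a_1$, and the partial derivatives of $\Lambda$ are

$$\partial_i\Lambda=-\sigma_i\frac{\nu-a_i}{a_i(1-a_i)}.$$

The first-order condition shows that $a_i$ minimizes $\int\sigma_i\mathrm{kl}(\nu,\cdot)\,dw$ over $\mathcal A_i$. Moving towards $a_{1-i}$ lowers this cost, so the constraint is active and (5) applies.

The ratios $\hat g_i/f_i$ are therefore monotone, and constant near each end of $(0,1)$. These constants are positive because $a_i(t)\in B(t)$. This gives the bounds in (i) and equation (15).

Every $t$ in the support of $w$ maximizes $\Lambda^+(a_0(t),a_1(t))$. Therefore

$$\hat l(t-)\le-\partial_0\Lambda/\partial_1\Lambda\le\hat l(t+).$$

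By (15), an atom of $w$ would make $\hat l$ jump downwards. So $w$ is atomless and $\hat l$ is continuous.

On the support of $w$, $\hat l$ equals the slope of the strictly concave level curve $\Lambda^+=e$, and thus increases strictly with $t$. On each complementary interval, $\hat l$ is a multiple of $l$. Hence $\hat l$ is strictly increasing. The Neyman–Pearson lemma and Lemma II.2(b) give (ii). ∎

Write $e(s)$ for the value corresponding to $\Lambda_s$. By (ii) and (iii), the value corresponding to $C$ is $E^*$. Taking $P$ to be the point mass at $(w,s)$ in (7) gives $e(s)\le V_1$. For an optimal $P$, (9) and (ii) give $V_1\le\mathbb E_P\,e(s)$, where $e(0)=e(1)=0$. Thus

$$E_1=\max_{0<s<1}e(s).\tag{16}$$

Concavity in $s$ gives $C\le2\Lambda_{1/2}$, and hence $E^*\le2E_1$.

Let $\mathcal Q$ be the compact metrizable space of quantizers with the weak\* topology. In the rest of this section, $m$ denotes a probability measure on $\mathcal Q$.

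*1) No feedback.* Let $\mathcal K$ be the convex hull of the pairs from Lemma III.3 for $0<s<1$. By Sion's theorem, for every $m$ and $\gamma>0$ some pair in $\mathcal K$ satisfies

$$\max_s\int\Lambda_s(qG_0,qG_1)\,dm<E_1+\gamma.$$

By compactness, finitely many pairs serve all $m$.

Given the empirical law $m$ of the quantizers, choose such a pair and its maximizing $s$. Draw the bits with probabilities $\nu_s(qG_0,qG_1)$. The derivative in $s$ vanishes, so both costs equal the maximum above. All operating points lie in $\mathcal R$, and Lemma III.2 gives $\bar E_1\le E_1$. The reverse inequality is trivial.

*2) Unlimited feedback.* Use Lemma III.3 with $\Lambda=C$. Let $\nu(q)$ be the point between $q\hat G_0$ and $q\hat G_1$ for which

$$\mathrm{kl}(\nu(q),q\hat G_0)=\mathrm{kl}(\nu(q),q\hat G_1)=C(q\hat G_0,q\hat G_1)\le E^*.$$

We claim that for every $m$ there are an index $i$ and some $G\in\mathcal G_i$ with

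$$\int\mathrm{kl}(\nu(q),qG)\,dm<E^*.\tag{17}$$

Suppose not. By (ii), after complementing bits where necessary, $m$ is carried by the thresholds with $C=E^*$. Moreover, both $\hat G_i$ minimize the cost in (17). The constraints are active, as in the proof of Lemma III.3.

Comparing (5) with (15) shows that $m$ is proportional to both $\sigma_0w$ and $\sigma_1w$. So $\sigma_1$ equals a constant $s$, $w$-almost everywhere. Since $w$ is atomless and $a_0$ is strictly decreasing, $\Lambda_s=E^*$ and $\partial_s\Lambda_s=0$ at uncountably many points. This contradicts Lemma II.2(c) and proves the claim.

Averaging with $\hat G_i$, we may take $G\ge\hat G_i/2$ in (17). The integrand is then continuous in $q$, and the second moments are bounded. By compactness, a finite list of such $G$ gives (17) for all $m$, with $E^*-\gamma$ on the right for some $\gamma>0$.

Draw the first $(1-\tau)N$ bits with probabilities $\nu(q_k)$. Choose $i$ and $G$ for the empirical law of the quantizers used so far. Draw the remaining bits from $\hat G_{1-i}$.

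The total cost of $\hat G_{1-i}$ is at most $(1-\tau)NE^*$. That of $G$ is at most

$$(1-\tau)N(E^*-\gamma)+\tau N(L+\log2),$$

which is smaller when $\tau$ is small. Lemma III.2 gives $\bar E_\infty\le(1-\tau)E^*$. This completes the proof of Theorem III.1. ∎

## IV. Example: One Bit of Feedback

The first strict inequality in (8) is already realized by a simple network.

**Proposition IV.1.** Under Assumption II.1, a two-round network of threshold sensors with a single broadcast bit of feedback has a worst-case exponent larger than $\bar E_1$.

*Proof.* Take $s$ attaining (16), and $\hat G_0,\hat G_1,w$ from Lemma III.3. By Lemma II.2(c), the support of $w$ contains points $t_+,t_-$ such that $\partial_s\Lambda_s$ is larger at $t_+$ than at $t_-$. For small $\beta>0$ and $s_\pm=s\pm\beta$, the numbers $\kappa_\pm=\Lambda_{s_\pm}(a_0(t_\pm),a_1(t_\pm))$ therefore have mean $E_1+\gamma$, with $\gamma>0$.

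Let $\ell_t(x)$ be the log-likelihood ratio of the bit $1\{x>t\}$ under $(\hat G_0,\hat G_1)$. The network operates as follows.

1. The first $(1-\tau)N$ sensors use thresholds drawn in advance, independently, from $w$. Let $S$ be the sum of their log-likelihood ratios.
2. The fusion center broadcasts the sign that maximizes $(s-s_\pm)S+\tau N\kappa_\pm$. This maximum is at least $\tau N(E_1+\gamma)$.
3. The remaining sensors use $t_\pm$ and produce the sum $S'$. The decision is $\mathcal H_1$ if $S+S'\ge0$.

A false alarm implies $sS+s_\pm S'\ge\tau N(E_1+\gamma-\kappa_\pm)$ for the chosen sign. Put

$$H=\int e^{E_1+s\ell_t}\,w(dt),\qquad H_\pm=e^{\kappa_\pm+s_\pm\ell_{t_\pm}}.$$

These functions have mean one under $\hat G_0$. Markov's inequality and the arithmetic–geometric mean inequality give

$$P_F\le e^{-N(E_1+\tau\gamma)}\sum_\pm\Big(\int\big[(1-\tau)H+\tau H_\pm\big]\,dG\Big)^N.$$

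By (15), $H=\zeta+\lambda\phi'(\hat g_0/f_0)$ for some $\lambda>0$ and $\zeta$. For bounded $k$ and $G\in\mathcal G_0$, Fenchel's inequality gives

$$\int k\,dG\le\zeta+\lambda\epsilon_0+\lambda\int\phi^*\big((k-\zeta)/\lambda\big)\,dF_0.$$

For $k=(1-\tau)H+\tau H_\pm$, the right side is smooth near $\tau=0$, where it has value one and derivative $\int(H_\pm-H)\,d\hat G_0=0$. It is therefore $1+O(\tau^2)$.

Misses are treated in the same way, with $-(1-s)S-(1-s_\pm)S'$ in place of $sS+s_\pm S'$. The exponent is at least $E_1+\tau\gamma-O(\tau^2)$, which exceeds $\bar E_1$ for small $\tau$. ∎

A threshold can also be viewed as the input of a binary-output channel. The two balls then define two convex sets of channels. Since the networks of Section III-A use finitely many thresholds, for each $R$ there is a finite input alphabet on which $R+1$ rounds beat $R$ rounds. The absence of an adaptive advantage for convex sets, proved in [13] for the Stein exponent, thus does not extend to the Bayesian exponent.

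## V. Conclusion

Minimax detection with one-bit sensors and feedback has been studied for α-divergence balls under Assumption II.1. For threshold sensors, the error exponent was identified with the value of a game and was shown to increase strictly with every round. For arbitrary one-bit quantizers, one bit of feedback was shown to beat every parallel network. Unlimited feedback was shown to fall short of the hardest pair, so that no pair of distributions is least favorable even at the level of exponents.

The hierarchy beyond two rounds was proved only for threshold sensors. Its extension to arbitrary and multi-level quantizers is open. The sizes of the gaps, apart from the bound $E^*\le2E_1$, also remain to be determined.

## Appendix A: Proof of Lemma II.2

(a) The set $\mathcal R$ meets the boundary of the unit square only at $(0,0)$ and $(1,1)$. The function $r\log_+^2r$ is convex, and $r\log^2r\le1$ on $(0,1]$. Jensen's inequality gives

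$$y\log^2(y/x)\le1+\int f_1\log^2l\qquad\text{on }\mathcal R.$$

The same bound applies to $1-q$, and a similar one applies with the hypotheses interchanged. This bounds the second moments. It also gives $|y\log(y/x)|=O(\sqrt y)$ and its analogues, which imply continuity at the two corners.

(b) The two terms in the bracket of (2) are concave. The first is affine only along lines through $(0,0)$, and the second only along lines through $(1,1)$. Their sum is thus strictly concave on every segment not contained in the diagonal. This proves the convexity claims for $\Lambda_s$. For $C$, use a parameter $s\in(0,1)$ that is optimal at the midpoint of the segment. Monotonicity follows because both functions attain their minimum, zero, on the diagonal.

(c) By symmetry, let $x<y$. The level set $\Lambda_s=\kappa$ is the graph of a real-analytic function on $0<x<e^{-\kappa/(1-s)}$. Along it, $\partial_s\Lambda_s$ is analytic. It tends to $\kappa/s$ at the left end and to $-\kappa/(1-s)$ at the right end. It is therefore nonconstant and takes each value only at isolated points. ∎

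## Appendix B: Proof of Lemma II.3

*Comparison principle.* Let $a,b$ be absolutely continuous tails, with densities $g,\tilde g$, that differ only within disjoint open intervals. Suppose that on each interval either $\tilde g/f_i$ is nondecreasing and $b\le a$, or $\tilde g/f_i$ is nonincreasing and $b\ge a$. Then $D_i(b)\le D_i(a)$.

Indeed, let $r_n$ be $\tilde g/f_i$ truncated to $[1/n,n]$, and let $k=\phi'(r_n)$. On each interval, $\int k(g-\tilde g)\,dx=\int(a-b)\,dk\ge0$. Hence

$$\int\phi(g/f_i)f_i\,dx\ge\int\big[\phi(r_n)+k(\tilde g/f_i-r_n)\big]f_i\,dx.$$

The bracket is nonnegative and increases to $\phi(\tilde g/f_i)$ as $n\to\infty$.

(a), (b) The inequality for $\mathrm{kl}$ holds because $\mathrm{kl}$ decreases as its arguments move towards each other. For absolutely continuous $a$, the comparison principle gives $D_i(\Pi a)\le D_i(a)$, because clipping replaces the density by $f_0$ or $f_1$ on intervals.

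A singular part can have finite divergence only if $\alpha<1$. Replace it by its piecewise linear interpolants on nested finite grids whose union is dense and contains all its jump points. The resulting tails converge pointwise. Their divergence is no larger, since

$$\phi(r+y)\le\phi(r)+\phi'(\infty)y\qquad(y\ge0).\tag{18}$$

Pointwise convergence of tails implies weak convergence of the associated measures, under which $D_i$ is lower semicontinuous [16, Thm. 2.34]. This extends the clipping inequality to all tails. Clipping the approximants gives the density claim, and Helly's selection theorem gives compactness.

If members of $\mathcal A_0$ and $\mathcal A_1$ agree almost everywhere, they have the same $g$. By (18), adding the constant $1-\int g$ to $g$ yields a density in both balls, which is excluded.

(c) Any tail is a pointwise limit of tails whose densities are bounded and compactly supported in $(0,1)$. Mix these approximants with a small fixed multiple of $T_i$. The integrands in (3) are then bounded, so dominated convergence gives an improving tail with density comparable to $f_i$.

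By (a), $a$ minimizes $c$ among all tails with $D_i\le\epsilon_i$. The tail $T_i$ is strictly feasible and has finite cost. Hence $a$ minimizes $c+\lambda D_i$ among tails of finite divergence, for some $\lambda\ge0$. The improving tail excludes $\lambda=0$, so $D_i(a)=\epsilon_i$.

A bounded, compactly supported perturbation $p$ of the density, with $\int p=0$, changes $c$ at the rate $-\int hp\,dx$. Therefore $h-\lambda\phi'(g/f_i)$ equals a constant $\zeta$ where $g>0$, and is at most $\zeta$ where $g=0$. This is (5). For $\alpha\le1$, $\phi'(0)=-\infty$ forces $g>0$ almost everywhere. For $\alpha>1$, strict convexity of $D_i$ gives uniqueness.

(d) On a cell, let $\rho$ be the constant density of $Ka$ and let $\bar f$ be the mean of $f_i$. By Jensen's inequality and (18), the cell contributes at least $\eta\bar f\phi(\rho/\bar f)$ to $D_i(a)$.

The function $f\mapsto f\phi(\rho/f)$ has second derivative $\rho^\alpha f^{-\alpha-1}$. On $[\delta,1-\delta]$, $f_i$ is Lipschitz and bounded away from zero. Expand around $\bar f$; the linear term integrates to zero. Since $r^\alpha=O(1+\phi(r))$, we obtain

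$$\int_{\text{cell}}f_i\phi(\rho/f_i)\,dx\le\eta\bar f\phi(\rho/\bar f)+O(\eta^2)\,\eta\bar f\,\big(1+\phi(\rho/\bar f)\big).$$

Summing over the cells gives the first claim.

For the second claim, take $b^\circ=\Pi((1-\xi)b+\xi T_i)$, with $\xi=O(\eta^2)$ large enough to restore feasibility. The mixing increases $\mathrm{kl}$ by at most $-\log(1-\xi)$, and (a) then gives (6). ∎

## References

[1] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[2] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

[3] B. C. Levy, "Robust hypothesis testing with a relative entropy tolerance," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] G. Gül and A. M. Zoubir, "Robust hypothesis testing with α-divergence," arXiv:1501.05019, 2015.

[5] M. Mosonyi, Z. Szilágyi, and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," arXiv:2011.04645, 2020.

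[6] G. Gül, "Asymptotically minimax robust likelihood ratio test," arXiv:2602.08174, 2026.

[7] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control Signals Syst.*, vol. 1, 1988.

[8] W. P. Tay, "The value of feedback in decentralized detection," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] V. V. Veeravalli, T. Başar, and H. V. Poor, "Minimax robust decentralized detection," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[11] G. Gül, "Minimax robust decentralized detection in parallel sensor networks," arXiv:1703.07670, 2017.

[12] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[13] B. Bergh, N. Datta, and R. Salzmann, "Composite classical and quantum channel discrimination," arXiv:2303.02016, 2023.

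[14] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[15] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," in *Proc. NeurIPS*, 2022.

[16] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford Univ. Press, 2000.
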